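\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\Box$\par\medskip}

\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\textbf{Simultaneous global control of the Leray-$\alpha$ models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
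We ask whether the Leray-$\al$ models can be controlled by a force that does not depend on~$\al$. The fluid fills a smooth bounded domain of $\R^N$, $N=2,3$, with no-slip walls. The control region and the control time are arbitrary. For initial states and targets that depend continuously in $L^2$ on $\al\in[0,L]$, we prove that a single force brings every model arbitrarily close to its own target, uniformly in~$\al$. We also prove that a single force drives finitely many models, together with the Navier-Stokes system ($\al=0$), exactly to rest. The data may be large; if $N=3$, the initial state for $\al=0$ is assumed to lie in $H^1_0$. Finiteness is necessary when $N=2$: for any infinite set of parameters, a generic initial state has no common null control.
\end{abstract}

\section{Introduction. The main results}

Throughout, $N\in\{2,3\}$ and $\Om$ is a bounded domain of $\R^N$ with $C^\infty$ boundary $\Gamma$. We fix a nonempty open set $\om\subset\Om$ and a time $T>0$, and we write $Q=\Om\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. For $\al\ge0$, consider
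\begin{equation}\label{LA}
\left\{
\begin{array}{lll}
y_t-\Delta y+(z\cdot\nabla)y+\nabla p=v1_\om & \hbox{in} & Q,\\
z-\al^2\Delta z+\nabla\pi=y & \hbox{in} & Q,\\
\nabla\cdot y=\nabla\cdot z=0 & \hbox{in} & Q,\\
y=z=0 & \hbox{on} & \Sigma,\\
y(0)=y^0 & \hbox{in} & \Om.
\end{array}
\right.
\end{equation}
For $\al=0$ we have $z=y$, and \eqref{LA} is the Navier-Stokes system. For $\al>0$ it is the Leray-$\al$ model \cite{Leray,CHOT}, in which the advecting velocity is filtered at the length scale~$\al$. We denote the velocity field by~$y_\al$.

The $L^2$ norm and scalar product are written $\|\cdot\|$ and $(\cdot,\cdot)$. For an open set $O$, $\cV(O)$ is the space of divergence-free fields in $C_c^\infty(O)^N$. The spaces $H$ and $V$ are the closures of $\cV(\Om)$ in $L^2$ and in~$H^1$.

Araruna, Fern\'andez-Cara and Souza \cite{AFS} proved that, for small $y^0\in H$, system \eqref{LA} has null controls $v_\al$ that are bounded independently of~$\al$. Along a subsequence, these converge weakly to a null control of the Navier-Stokes system. Such uniformity matters because $\al$ is chosen by the modeller and is not a property of the fluid. For the same reason, one would like the control itself to be independent of~$\al$. This leads to two problems.

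The simultaneous approximate controllability problem reads as follows:
\begin{quote}\it
Given initial states and targets depending continuously on $\al\in[0,L]$, find one control that brings each $y_\al(T)$ within a prescribed distance of its own target.
\end{quote}

The simultaneous null controllability problem for a set $\cA$ of parameters reads as follows:
\begin{quote}\it
Given the initial states, find one control such that $y_\al(T)=0$ for all $\al\in\cA$.
\end{quote}

Linearization at rest is of no use for either problem. All the linearized systems are the same Stokes system, so that, to first order, the control does not act on the difference of two states.

For the Navier-Stokes system alone, local exact controllability is classical, see \cite{FGIP}. Global results with slip conditions were proved in \cite{Coron,CMS}. The global problem of J.-L.~Lions with no-slip walls has recently been solved by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}; see also \cite{HLZZ}. For the one-dimensional Burgers-$\al$ system, uniform global results with $\al$-dependent controls are given in \cite{ArFS}. The control of a continuum of systems by one input, also called ensemble control, has been studied for the Bloch equations \cite{LK,BCR} and for more general families of ordinary differential equations \cite{ABS}. We know of no earlier result on the two problems above.

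The first theorem solves the approximate problem.

\begin{thm}\label{T1}
Let $L>0$ and $y^0,y^1\in C^0([0,L];H)$. If $N=3$, assume that $y^0(0)\in V$. For every $\eps>0$ there exists $v\in C_c^\infty(\om\times(0,T))^N$, independent of $\al$, such that the solutions of \eqref{LA} with $y_\al(0)=y^0(\al)$ satisfy
\[
\|y_\al(T)-y^1(\al)\|\le\eps\qquad\forall\al\in(0,L].
\]
\end{thm}

Letting $\al\to0^+$, we get the same inequality at $\al=0$ for every Navier-Stokes solution that is a limit of the~$y_\al$. With a constant target, Theorem~\ref{T1} gives a control that works for the fluid and for all its models with $\al\le L$. With a constant initial state and a variable target, it shows that the responses of these models to one localized force can be prescribed at will, up to a small error.

The second theorem gives exact controllability for finitely many parameters.

\begin{thm}\label{T2}
Let $\al_1,\dots,\al_m\ge0$ be distinct and let $y^0_1,\dots,y^0_m\in H$. If $N=3$ and $\al_j=0$, assume that $y^0_j\in V$. There exists $v\in L^\infty(0,T;L^2(\om)^N)$ such that the solutions of \eqref{LA} with $y_{\al_j}(0)=y^0_j$ satisfy
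\[
y_{\al_1}(T)=\dots=y_{\al_m}(T)=0.
\]
For $N=3$ and $\al_j=0$, this means that some Leray-Hopf solution vanishes at time $T$.
\end{thm}

The case $m=1$ is the global null controllability asked for in \cite[Section~5.3]{AFS}. The third theorem shows that, in the plane, one cannot go beyond finite sets, even if all the systems start from the same state and the control acts everywhere.

\begin{thm}\label{T3}
Let $N=2$, $\om=\Om$, and let $\cA\subset(0,+\infty)$ be infinite. The states $y^0\in H$ for which some $v\in L^2(Q)^2$ gives $y_\al(T)=0$ for all $\al\in\cA$ form a meagre subset of~$H$.
\end{thm}

Thus, for $N=2$ and any $\om$, \emph{every initial state has a null control common to all $\al\in\cA$ if and only if $\cA$ is finite}.

Theorem~\ref{T1} is proved by a saturation argument, in the spirit of \cite{AS,GHM}. We show that any continuous increment $h(\al)$ with $h(0)=0$ can be added to the states, approximately, in an arbitrarily short time. The results of \cite{HLZ,LLWZ} are used only to move the state with $\al=0$. Four difficulties have to be overcome:

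\begin{itemize}
\item A force depending on $\al$ can only come from the quadratic term, whose sign is not at our disposal. We reverse it by averaging over the orthogonal group. This uses the fact that radial fields are gradients, which also underlies the local saturation argument of \cite{BDP}.

\item The dependence on $\al$ must be prescribed uniformly down to $\al=0$. Outside the support of a field, its filtered version has a tail of size $e^{-c/\al}$. We let this tail modulate a fast wave, and we turn the wave into a mean stress. The last step is familiar from convex integration \cite{DS} and is used for control in \cite{LLWZ,HLZZ}.

\item The forces obtained in this way are supported in $\om$. To reach the rest of $\Om$ we use transport, as in the return method \cite{Coron}. Here the drift is again a tail of the filter, and the conclusion follows from a unique continuation property.

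\item Exact controllability needs estimates. For finitely many parameters we invert the quadratic term approximately, at polynomial cost, by an algebraic argument (compare \cite{CL}). We then use an iteration of Lebeau-Robbiano type \cite{LR}. Quadratic corrections on shrinking time intervals also appear in \cite{LLWZ,HLZZ}.
\end{itemize}

Section~\ref{S2} contains the tools. Theorem~\ref{T1} is proved in Section~\ref{S3}, and Theorems~\ref{T2} and~\ref{T3} in Section~\ref{S4}. Section~\ref{S5} gathers some consequences and open problems.

\section{Preliminaries}\label{S2}

We place the origin in $\om$ and fix balls $\om_2\Subset\om_1\Subset\om_0\Subset\om$ centered there. In both dimensions, $\curl u$ is the matrix $(\partial_iu_j-\partial_ju_i)$. We will often use that $J\nabla\theta$ is divergence-free whenever $J$ is a constant skew-symmetric matrix.

\subsection{The Stokes operator and the filter}

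Let $P$ be the orthogonal projector onto $H$ and let $A=-P\Delta$, with $D(A)=V\cap H^2$. We write $H_\Lambda$ for the span of the eigenfunctions of $A$ with eigenvalues at most $\Lambda$, and $P_\Lambda$ for the projector onto it. Set
\[
K_\al=(I+\al^2A)^{-1},\qquad B(z,y)=P((z\cdot\nabla)y),\qquad F_\al(y)=B(K_\al y,y).
\]
Then \eqref{LA} reads $y_t+Ay+F_\al(y)=P(v1_\om)$. The operators $K_\al$ are contractions in every $D(A^s)$, and they are strongly continuous in $\al\ge0$. We also have $H\cap H^1\subset D(A^{1/8})$, see \cite[Section~2.1]{AFS}. Hence, for $f\in V\cap H^3$, $h\in H\cap H^1$ and $\rho>0$,
\begin{equation}\label{basic}
\|F_\al(f)\|_{H^1}\le C\|f\|_{H^3}^2,\quad
\|e^{-\rho A}h-h\|\le C\rho^{1/8}\|h\|_{H^1},\quad
\|e^{-\rho A}h\|_{H^3}\le C\rho^{-3/2}\|h\|,
\end{equation}
with $C$ independent of $\al$.

Let $G_\al=(1-\al^2\Delta)^{-1}$ be the filter in the whole space $\R^N$. Sobolev norms of negative order are taken in~$\R^N$.

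\begin{lemma}\label{filter}
Let $L,\delta>0$. There is $c>0$ such that, for all integers $s,n\ge0$, all $\al\in(0,L]$ and all $\eta\in\cV(\om_0)$:
\begin{itemize}
\item[a)] $\|K_\al\eta-G_\al\eta\|_{H^s(\Om)}\le C_{s,n}\,e^{-c/\al}\|\eta\|_{H^{-n}}$;
\item[b)] $\|K_\al\eta\|_{H^s(O)}\le C_{s,n}\,e^{-c/\al}\|\eta\|_{H^{-n}}$ for any open $O\subset\Om$ with $\dist(O,\supp\eta)\ge\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
The kernel of $G_\al$ is obtained from that of $G_1$ by scaling, and the latter decays exponentially, with all its derivatives, away from the origin. Hence $G_\al\eta$ satisfies the bound in b), and the same bound near~$\Gamma$. Let $\ell$ solve the stationary Stokes equations with no force and with $\ell=-G_\al\eta$ on $\Gamma$; this trace has zero flux. Then $G_\al\eta+\ell\in D(A)$ and $(I+\al^2A)(G_\al\eta+\ell)=\eta+P\ell$. Therefore
\[
K_\al\eta-G_\al\eta=\ell-K_\al P\ell.
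\]
By the identity $\al^2AK_\al=I-K_\al$ and Stokes regularity, the norm of $K_\al$ in $H\cap H^s$ grows at most like a power of $1/\al$. This gives a), and then b).
\end{proof}

Put $F^\circ_\al(\eta)=P((G_\al\eta\cdot\nabla)\eta)$. For an orthogonal matrix $R$, put $\eta^R(x)=R\eta(R^{-1}x)$. The next lemma reverses the sign of the quadratic term for all $\al$ at once.

\begin{lemma}\label{reverse}
For each $\rho\in(0,1)$ there exist $n\le C\rho^{-12}$, orthogonal matrices $R_1,\dots,R_n$ and real numbers $c_i$ with $\sum c_i^2\le C\rho^{-3}$ such that
\[
\Big\|F^\circ_\al(\eta)+\sum_{i=1}^nF^\circ_\al(c_i\eta^{R_i})\Big\|\le C\rho\|\eta\|_{H^3}^2\qquad\forall\al\ge0,\ \forall\eta\in\cV(\om_0).
\]
\end{lemma}

\begin{proof}
Let $f=(G_\al\eta\cdot\nabla)\eta$. Replacing $\eta$ by $\eta^R$ replaces $f$ by $f^R$. The mean of $f^R$ for the Haar probability measure is invariant under the orthogonal group. It is therefore a radial field, hence a gradient, and $P$ annihilates it. The map $R\mapsto f^R\in L^2$ has Lipschitz constant at most $C\|f\|_{H^1}\le C\|\eta\|_{H^3}^2$.

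The group has dimension at most $3$. Split it into the ball $U_0$ of radius $\rho$ around the identity and sets $U_1,\dots,U_n$ of diameter at most $\rho^4$. For $R_i\in U_i$ we get
\[
\Big\||U_0|Pf+\sum_i|U_i|Pf^{R_i}\Big\|\le C(|U_0|\rho+\rho^4)\|\eta\|_{H^3}^2.
\]
Since $|U_0|\ge c\rho^3$, it suffices to take $c_i^2=|U_i|/|U_0|$.
\end{proof}

\subsection{Well-posedness and stability}

For $\al>0$, $y^0\in H$ and $v\in L^2$, system \eqref{LA} has a unique solution in $L^2(0,T;V)\cap H^1(0,T;V')$, with energy bounds independent of $\al$ \cite[Proposition~1]{AFS}. If $v$ is fixed and the initial states converge in $H$ as $\al\to0^+$, Leray's compactness argument gives a subsequence converging to a Leray-Hopf solution, weakly in $H$ at each time. A solution is called \emph{strong} if it belongs to $L^2(0,T;D(A))\cap H^1(0,T;H)$. If $N=2$ and $y^0\in V$, the solution is strong, with a bound independent of $\al\ge0$ \cite[Proposition~2]{AFS}.

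\begin{lemma}\label{stab}
Let $y_\al$ solve \eqref{LA} on $(0,\tau)$, with $\al>0$.
\begin{itemize}
\item[a)] If $U\in C^1([0,\tau];V\cap H^3)$ and $r=U_t+AU+F_\al(U)-P(v1_\om)$, then
\[
\|y_\al(\tau)-U(\tau)\|\le\Big(\|y_\al(0)-U(0)\|+\int_0^\tau\|r\|\,dt\Big)\exp\int_0^\tau\|\nabla U\|_\infty\,dt.
\]
\item[b)] Let $U$ solve \eqref{LA} with the same control and with parameter $\beta\ge0$. If $\beta=0$ and $N=3$, assume that $U$ is strong. Then $y_\al\to U$ in $C^0([0,\tau];H)$ as $\al\to\beta$ and $y_\al(0)\to U(0)$ in~$H$.
\end{itemize}
\end{lemma}

\begin{proof}
The difference $w=y_\al-U$ solves $w_t+Aw+B(K_\al y_\al,w)+B(K_\al w,U)=-r$. Part a) follows on multiplying by $w$, because $\|K_\al w\|\le\|w\|$.

In b) we have $r=B((K_\al-K_\beta)U,U)$, which tends to zero in $L^2(0,\tau;V')$ by dominated convergence. The term $|(B(K_\al w,U),w)|$ is at most $C_\beta\|\nabla U\|\|w\|^2$ if $\beta>0$. If $\beta=0$, it is at most $C\|\nabla U\|\|w\|^{2-N/2}\|\nabla w\|^{N/2}$. Gronwall's lemma applies in each case.
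\end{proof}

For the endpoint $\al=0$ we will use the following result; see \cite[Theorem~1.4 and Remark~1.3]{LLWZ} and also \cite[Corollary~6]{HLZ}.

\begin{thm}\label{NS}
Let $\al=0$, $y^0,y^1\in H$ and $T,\eps>0$. There exist $v\in C_c^\infty(\om\times(0,T))^N$ and a Leray-Hopf solution of \eqref{LA} with $\|y(T)-y^1\|<\eps$. If $y^0\in V$, this solution can be taken strong.
\end{thm}

\subsection{A Carleman inequality and two consequences}

We recall the estimate of Imanuvilov and Puel \cite{IP}, with one of its two parameters frozen.

\begin{thm}\label{Carleman}
Let $\cO$ be a smooth bounded domain and let $\cO'\Subset\cO$ be open and nonempty. Let $\vartheta\in C^2(\overline\cO)$ be positive in $\cO$, zero on $\partial\cO$ and without critical points in $\overline\cO\setminus\cO'$; such functions exist. Put $\gamma=e^{\lambda\vartheta}$, with $\lambda$ large and fixed. If $q\in H^1(\cO)$ and $\Delta q=f_0+\nabla\cdot f$ with $f_0,f\in L^2$, then, for all large $s$,
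\[
\begin{aligned}
\int_\cO e^{2s\gamma}(|\nabla q|^2+s^2|q|^2)\le C\Big(&s^{1/2}e^{2s}\|q\|^2_{H^{1/2}(\partial\cO)}+\int_\cO e^{2s\gamma}(s^{-1}|f_0|^2+s|f|^2)\\
&+\int_{\cO'}e^{2s\gamma}(|\nabla q|^2+s^2|q|^2)\Big).
\end{aligned}
\]
\end{thm}

The first consequence is a unique continuation property for transport with pressure.

\begin{propo}\label{UC}
Let $O$ be a ball of center $a$, let $x_0\in\partial O$ and let $U$ be a neighborhood of $x_0$. Let $b$ be smooth and divergence-free in $U$, with $b(x_0)\cdot(x_0-a)>0$. Then $x_0$ has a neighborhood $U'$ with the following property. If $\ph\in C^0([-1,0];L^2(U)^N)$ and $q\in L^\infty(-1,0;H^1(U))$ satisfy
\[
\ph_t+(b\cdot\nabla)\ph+\nabla q=0,\qquad\nabla\cdot\ph=0\qquad\hbox{in }U\times(-1,0)
\]
and both vanish in $(U\cap O)\times(-1,0)$, then $\ph(0)=0$ in $U'$.
\end{propo}

\begin{proof}
Let $r=|x_0-a|$ and $a'=(a+x_0)/2$. We use Theorem~\ref{Carleman} with the balls $\cO$, $\cO'$ of center $a'$ and radii $r$, $r/4$, and with $\vartheta=r^2-|x-a'|^2$. Shrink $U$ so that $U\Subset\cO\setminus\overline{\cO'}$ and $b\cdot\nabla\gamma\le-c<0$ in~$U$. Take $\chi\in C_c^\infty(U)$ equal to $1$ near $x_0$. Outside $O$, the function $\gamma$ reaches its maximum only at $x_0$. Hence $\gamma\le\gamma_1<\gamma(x_0)$ on $\supp\nabla\chi\setminus O$, for some constant $\gamma_1$.

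Taking the divergence of the equation gives $\Delta q=-\nabla\cdot((\ph\cdot\nabla)b)$. Thus
\[
\Delta(\chi q)=f_0-\nabla\cdot(\chi(\ph\cdot\nabla)b),
\]
where $f_0$ is bounded in $L^2$ and supported in $\supp\nabla\chi\setminus O$. With $w=e^{s\gamma}\chi\ph$, the Carleman inequality gives
\[
\|e^{s\gamma}\chi\nabla q\|\le Cs^{1/2}\|w\|+Ce^{s\gamma_1}.
\]
On the other hand,
\[
w_t+(b\cdot\nabla)w-s(b\cdot\nabla\gamma)w=e^{s\gamma}\big((b\cdot\nabla\chi)\ph-\chi\nabla q\big).
\]
The energy identity for this equation holds by Friedrichs' lemma. For large $s$ it yields $\frac{d}{dt}\|w\|^2+cs\|w\|^2\le Ce^{2s\gamma_1}$. Consequently,
\[
\|w(0)\|^2\le Ce^{2s\gamma(x_0)-cs}+Ce^{2s\gamma_1}.
\]
Letting $s\to+\infty$, we find that $\chi\ph(0)=0$ wherever $\gamma>\max(\gamma_1,\gamma(x_0)-c/2)$.
\end{proof}

The second consequence removes the low Stokes modes by a localized, divergence-free impulse. It rests on a spectral inequality for the vorticity. See \cite{CSL} for the sharp inequality for the velocity, and \cite{Guerrero} for observability through the vorticity.

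\begin{propo}\label{spectral}
Let $n_0,n_1\ge0$ be integers. For all $\Lambda\ge1$ and $y\in H$ there exists $g\in\cV(\om_1)$ such that
\[
P_\Lambda(y+\Delta^{n_0}g)=0,\qquad\|g\|_{H^{n_1}}\le e^{C\Lambda^{3/4}}\|y\|.
\]
\end{propo}

\begin{proof}
Take $\chi\in C_c^\infty(\om_1)$ of Gevrey class $2$, with $\chi=1$ on $\om_2$. We first show that
\begin{equation}\label{specineq}
\|\ph\|\le e^{C\Lambda^{3/4}}\|\chi\curl\ph\|\qquad\forall\ph\in H_\Lambda.
\end{equation}
Let $W_n=\curl A^n\ph$ and assume that $\|W_0\|=1$. Then $-\Delta W_n=W_{n+1}$, $\|W_n\|\le\Lambda^n$ and $\|W_n\|_{H^1}\le C\Lambda^{n+1/2}$. Apply Theorem~\ref{Carleman} in $\Om$, with $\cO'=\om_2$, to each $(2\Lambda)^{-n}W_n$, and sum over~$n$. The finite quantity $S=\sum_n(2\Lambda)^{-2n}\|e^{s\gamma}W_n\|^2$ satisfies $S\ge e^{2s}$ and
\[
s^2S\le C(s^{1/2}\Lambda+s^{-1}\Lambda^2)S+e^{Cs}\sum_n(2\Lambda)^{-2n}\|W_n\|^2_{H^1(\om_2)}.
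\]
We take for $s$ a large multiple of $\Lambda^{2/3}$ and absorb the first term on the right. The $n$-th term of the last sum is at most $C\Lambda4^{-n}$, so its tail can be absorbed too. We obtain
\[
1\le e^{C\Lambda^{2/3}}\sum_{n\le C\Lambda^{2/3}}\|W_n\|^2_{H^1(\om_2)}.
\]

The function $\curl(\cosh(tA^{1/2})\ph)$ is harmonic in $\Om\times(-1,1)$, and its $L^2$ norm is at most $Ce^{\sqrt\Lambda}$. Interior estimates give $\|\chi W_0\|_{H^l}\le(Cl)^{2l}e^{\sqrt\Lambda}$ for $l\ge1$. By interpolation,
\[
\|W_n\|^2_{H^1(\om_2)}\le C^{n+1}\|\chi W_0\|\,\|\chi W_0\|_{H^{4n+2}}.
\]
Hence $1\le\exp(C\Lambda^{2/3}\log(2\Lambda))\|\chi W_0\|$, and \eqref{specineq} follows.

Now take $g=\curl^*(\chi^2\curl\ph)\in\cV(\om_1)$, where $\ph\in H_\Lambda$ and $\curl^*$ is the formal adjoint. By \eqref{specineq}, the map $\ph\mapsto P_\Lambda g$ is invertible in $H_\Lambda$, and its inverse has norm at most $e^{C\Lambda^{3/4}}$. Choose $\ph$ such that $P_\Lambda g=-(-A)^{-n_0}P_\Lambda y$. Since $\Delta^{n_0}g=(-A)^{n_0}g$ and $\|g\|_{H^{n_1}}\le C\Lambda^C\|\ph\|$, the proof is complete.
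\end{proof}

\section{The approximate case: Theorem \ref{T1}}\label{S3}

We work with families of states indexed by $\al$. Let
\[
X=C^0([0,L];H),\qquad X_1=C^0([0,L];V\cap H^3),
\]
and let $Y$ be the space of bounded continuous maps from $(0,L]$ into $H$. The space $X_1$ is dense in~$X$. The operators $K$ and $F$ act on families as $K_\al$ and $F_\al$ at each $\al$. \emph{An inequality between norms $\|\cdot\|$ of families is understood for each $\al\in(0,L]$.}

In this section, a control of duration $\tau$ is an element $v$ of $C_c^\infty(\om\times(0,\tau))^N$. It defines a map $S_v$, which sends a family of initial states to the family of states at time~$\tau$. By Lemma~\ref{stab} and the energy estimate, $S_v$ maps $Y$ into~$Y$. We need $Y$ because, for $N=3$, continuity at $\al=0$ is not known to be preserved.

Let $\cC$ be the set of all $h\in X$ with the following property: for any $s\ge0$, $u\in Y$, $w\in X$ and $\eps>0$, there is a control $v$ of duration less than $\eps$ such that
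\begin{equation}\label{defC}
\|S_vu-(w+sh)\|\le\|u-w\|+\eps.
\end{equation}
We call the use of such a control a \emph{translation by} $sh$. Concatenating controls, we see that $\cC$ is a closed convex cone. Our aim is the following.

\begin{propo}\label{main}
Every $h\in X$ with $h(0)=0$ belongs to $\cC$.
\end{propo}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Lemma~\ref{stab}~a) with a time-independent $U\in X_1$ close to $y^1$. We find $\tau_0\in(0,T)$, independent of $\al$, such that an uncontrolled solution starting within $\eps/2$ of $y^1(\al)$ stays within $\eps$ of it for a time $\tau_0$.

On $(0,T-\tau_0)$, use the control of Theorem~\ref{NS} that brings $y^0(0)$ within $\eps/4$ of $y^1(0)$. By Lemma~\ref{stab}~b), the states $u(\al)=y_\al(T-\tau_0)$, $0\le\al\le L$, form an element of~$X$. By Proposition~\ref{main},
\[
h=y^1-u-(y^1(0)-u(0))\in\cC.
\]
Use \eqref{defC} with $w=u$, $s=1$ and tolerance $\min(\tau_0,\eps/4)$. Before time $T$, every state is within $\eps/2$ of its target. We then switch the control off.
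\end{proof}

The rest of this section is the proof of Proposition~\ref{main}.

\subsection{Rules for enlarging the cone}

We first show that elements of $\cC$ can be used as if they were forces.

\begin{lemma}\label{trotter}
Let $U\in C^1([0,\tau];X_1)$, let $g\in C^0([0,\tau];X)$ take its values in $\cC$, and put $r=U_t+AU+F(U)-g$. For any $u\in Y$ and $\eps>0$, there is a control of duration less than $\tau+\eps$ such that
\[
\|S_vu-U(\tau)\|\le\Big(\|u-U(0)\|+\int_0^\tau\|r\|\,dt\Big)\exp\Big(\int_0^\tau\|\nabla U\|_\infty\,dt\Big)+\eps.
\]
\end{lemma}

\begin{proof}
Let $Z=-AU-F(U)$ and $\kappa>0$. By compactness, there is $\rho>0$ with $\|e^{-\rho A}Z(t)-Z(t)\|_X\le\kappa$ for all~$t$. Put $t_i=i\tau/n$ and $I_i=(t_i,t_{i+1})$. We perform $n$ cycles.

In the $i$-th cycle, we first let the states evolve freely for a time $\tau/n$. We compare them, through Lemma~\ref{stab}~a), with $U(t_i)+(t-t_i)e^{-\rho A}Z(t_i)$. The residual of this function is at most $\kappa+o(1)$ as $n\to\infty$. We then translate by $\int_{I_i}g\,dt\in\cC$, with tolerance $n^{-2}$.

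Let $d_i$ be the distance to $U(t_i)$ at the start of the cycle. Since $U(t_{i+1})=U(t_i)+\int_{I_i}(Z+g+r)\,dt$, we have
\[
d_{i+1}\le\Big(d_i+\int_{I_i}\|r\|\,dt+(2\kappa+o(1))\frac\tau n\Big)\exp\Big(\int_{I_i}\|\nabla U\|_\infty\,dt+O(n^{-2})\Big),
\]
uniformly in $i$ and $\al$. The total duration is less than $\tau+1/n$. It remains to take $\kappa$ small and then $n$ large.
\end{proof}

\begin{lemma}\label{quad}
\begin{itemize}
\item[a)] Every $\eta\in\cV(\om_0)$, regarded as a constant family, belongs to $\cC$.
\item[b)] There is an integer $q$ with the following property. Let $f_{k,1},f_{k,2}\in X_1$ satisfy, as $k\to\infty$,
\[
\|f_{k,i}\|_{X_1}=O(k^4),\qquad\dist(\pm f_{k,i},\cC)=O(k^{-q}),\qquad F(f_{k,1})+F(f_{k,2})\to h\ \hbox{ in }X.
\]
Then $-h\in\cC$. In particular, $-F(f)\in\cC$ whenever $f\in X_1$ and $\pm f\in\cC$.
\end{itemize}
\end{lemma}

\begin{proof}
By scaling and density, it suffices to check \eqref{defC} for $s=1$ and $w\in X_1$.

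a) Let $\theta$ go from $0$ to $1$, with $\theta'\in C_c^\infty(0,1)$. Apply Lemma~\ref{stab}~a) with $U=w+\theta(t/\tau)\eta$ and $v=U_t$, and let $\tau\to0$.

b) By \eqref{basic}, there are an absolute exponent $l\ge4$ and families $h_{k,i}\in X_1$ with
\[
\|h_{k,i}-F(f_{k,i})\|_X\to0,\qquad\|h_{k,i}\|_{X_1}=O(k^l).
\]
Take $q=2l+2$ and $M=k^{2l+1}$. Choose $f^\pm_{k,i}\in\cC$ at distance $O(k^{-q})$ from $\pm f_{k,i}$. Choose also $\theta_1,\theta_2\in C_c^\infty(0,1)$ with disjoint supports and $\int\theta_i^2=1$. For $0\le t\le M^{-2}$ and $\sigma=M^2t$, set
\[
U=w+\sum_i\Big(M\theta_i(\sigma)f_{k,i}-h_{k,i}\int_0^\sigma\theta_i^2\Big),\qquad
g=M^3\sum_i\big(\theta_i'(\sigma)_+f^+_{k,i}+\theta_i'(\sigma)_-f^-_{k,i}\big).
\]
Then, in $X$,
\[
r=O(M^3k^{-q})+M^2\sum_i\theta_i(\sigma)^2\big(F(f_{k,i})-h_{k,i}\big)+O(Mk^{2l}).
\]
Thus the integrals of $\|r\|$ and $\|\nabla U\|_\infty$ over $(0,M^{-2})$ tend to zero, uniformly in $\al$. Since $U(M^{-2})\to w-h$, Lemma~\ref{trotter} gives the result.
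\end{proof}

The third rule concerns large drifts. Let $\eta=\chi(\al)\eta_0$, with $\chi\in C_c^0((0,L])$ and $\eta_0\in V\cap C^\infty(\overline\Om)^N$. The field $b=K\eta$ is divergence-free, vanishes on $\Gamma$, and depends continuously on $\al$ in $C^\infty(\overline\Om)^N$. For $w\in X_1$, put
\[
\cL w=B(b,w)+B(Kw,\eta).
\]
The bracket $[b,w]=(b\cdot\nabla)w-(w\cdot\nabla)b$ belongs to $H$, so that
\begin{equation}\label{bracket}
B(b,w)=[b,w]+P((w\cdot\nabla)b)=(b\cdot\nabla)w-(I-P)((w\cdot\nabla)b).
\end{equation}

The push-forward by the flow of $b$ is a strongly continuous group on $X$. It preserves $X_1$, where its generator is $-[b,\cdot]$. Hence $X_1$ is a core of this generator \cite[Proposition~II.1.7]{EN}. By \eqref{bracket} and bounded perturbation, the closures of $\cL$ and $B(b,\cdot)$ generate groups on $X$, with core~$X_1$. These groups act on each $\al$ separately. The second one is unitary in $H$ for each $\al$, because $B(b,\cdot)$ is skew-symmetric.

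Let $\Phi_\eta(w)$ be the value at time $1$ of the mild solution of
\[
\hat w'+\cL\hat w+A\eta=0,\qquad\hat w(0)=w.
\]
The map $\Phi_\eta$ is affine, its linear part is $e^{-\cL}$, and $\Phi_{-\eta}=\Phi_\eta^{-1}$.

\begin{lemma}\label{drift}
Assume that $\eta$, $-\eta$ and $F(\eta)$ belong to $\cC$. For any $u\in Y$, $w\in X$ and $\eps>0$, there is a control of duration less than $\eps$ such that
\begin{equation}\label{driftest}
\|S_vu-\Phi_\eta(w)\|\le e^{\|\nabla\eta\|_\infty}\|u-w\|+\eps.
\end{equation}
Moreover, $e^{\cL}\cC\subset\cC$.
\end{lemma}

\begin{proof}
Given $\kappa>0$, there is $\tilde w\in C^1([0,1];X_1)$ such that
\[
\|\tilde w-\hat w\|_X\le\kappa,\qquad\|\tilde w'+\cL\tilde w+A\eta\|_X\le\kappa\qquad\hbox{on }[0,1].
\]
Indeed, if we approximate $w$ and $A\eta$ by elements of $D(\cL^2)$, the solution lies in $C^1([0,1];D(\cL))$. Polynomials with coefficients in $X_1$ are dense in this space.

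We translate by $M\eta$, apply Lemma~\ref{trotter} on $(0,1/M)$ with
\[
U=M\eta+\tilde w(Mt),\qquad g=M^2F(\eta),
\]
and translate by $-M\eta$. The residual is $M(\tilde w'+\cL\tilde w+A\eta)+A\tilde w+F(\tilde w)$. Hence $\int\|r\|\le\kappa+O(1/M)$ and $\int\|\nabla U\|_\infty\le\|\nabla\eta\|_\infty+O(1/M)$. This proves \eqref{driftest}.

For the last assertion, observe that \emph{it suffices to check \eqref{defC} when $w=u$ on $\supp\chi$}. Indeed, let $\chi_1\in C_c^0((0,L])$ satisfy $0\le\chi_1\le1$ and $\chi_1=1$ on $\supp\chi$. Then $w'=\chi_1u+(1-\chi_1)w$ belongs to $X$ and
\[
\|u-w'\|+\|w'-w\|=\|u-w\|.
\]
So \eqref{defC} for $w'$ implies \eqref{defC} for $w$.

Now let $h\in\cC$. Apply \eqref{driftest} for $\eta$, translate by $sh$, and apply \eqref{driftest} for $-\eta$. We arrive within $e^{2\|\nabla\eta\|_\infty}\|u-w\|+C\eps$ of $w+se^{\cL}h$. The exponential factor equals $1$ wherever $u\ne w$, and so $e^{\cL}h\in\cC$.
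\end{proof}

The last rule reduces the problem to one value of $\al$ at a time. For $\al\in(0,L]$, let $\cC_\al$ be the closure in $H$ of
\[
\{\,h(\al):\ h\in X,\ \ \psi h\in\cC\ \hbox{ for all nonnegative }\psi\in C_c^0((0,L])\,\}.
\]
This is a closed convex cone.

\begin{lemma}\label{local}
If $h\in X$, $h(0)=0$ and $h(\al)\in\cC_\al$ for all $\al\in(0,L]$, then $h\in\cC$.
\end{lemma}

\begin{proof}
Given $\eps>0$, choose $\al_0>0$ with $\|h\|<\eps$ on $[0,\al_0]$. Cover $[\al_0,L]$ by finitely many relatively open intervals of $(0,L]$, on each of which $h$ is $\eps$-close to a family $h_i$ as in the definition of the cones $\cC_\al$. Take subordinate functions $\psi_i\ge0$ with $\sum\psi_i\le1$ and with equality on $[\al_0,L]$. Then $\sum\psi_ih_i\in\cC$ is $\eps$-close to $h$.
\end{proof}

\subsection{Forces depending on $\al$ in the control region}

We call a field \emph{rigid} if it has the form $c+Jx$, with $J$ skew-symmetric. Let
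\[
\cC_\al^*=\{\,\ph\in H:\ (\ph,h)\ge0\ \ \forall h\in\cC_\al\,\}.
\]

\begin{lemma}\label{rigid}
For every $\beta\in(0,L]$, the elements of $\cC_\beta^*$ are rigid in $\om_1$.
\end{lemma}

\begin{proof}
Fix orthonormal vectors $d,\nu$ and a real function $a\in C_c^\infty(\om_1)$. Let $J$ be skew-symmetric, with $J\nu=d$ and $Jd=-\nu$. The proof has four steps.

\medskip\noindent$\bullet$ \textsc{The tail.}
Cutting off the potential in $-\beta J\nabla e^{d\cdot x/\beta}$, we obtain $\zeta\in\cV(\om_0)$ equal to $\nu e^{d\cdot x/\beta}$ near $\overline\om_1$. The field $\eta_1=(1-\beta^2\Delta)\zeta$ vanishes near $\overline\om_1$. Put $b_\al=K_\al\eta_1$, so that $b_\beta=\zeta$.

Let $p$ be a real polynomial, and put $\eta_p=p(\Delta)\eta_1$ and $\tilde b_\al=K_\al\eta_p$. On $\cV(\Om)$ we have $K_\al\Delta=\al^{-2}(K_\al-I)$. Therefore
\[
\tilde b_\al=p(\al^{-2})\,b_\al\qquad\hbox{in }\om_1.
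\]
By Lemma~\ref{filter}, all derivatives of $b_\al$ and $\tilde b_\al$ are $O(e^{-c/\al})$ in $\om_1$, with $c$ independent of~$p$.

\medskip\noindent$\bullet$ \textsc{A wave modulated by the tail.}
Let $E_k=e^{ik\nu\cdot x}$ and
\[
\xi_k=(ik)^{-1}J\nabla(aE_k)=E_k\big(ad+(ik)^{-1}J\nabla a\big).
\]
Let $\xi$ be its real or its imaginary part. Then $\|\xi\|_{H^3}=O(k^3)$ and $\|\xi\|_{H^{-n}}=O(k^{-n})$ for all~$n$. By Lemma~\ref{quad}, $-F(\eta)\in\cC$ for every $\eta\in\cV(\om_0)$. Lemmas~\ref{filter}~a) and~\ref{reverse} then give
\[
\dist(F(\xi),\cC)\le C\rho k^6+C_n\rho^{-3}k^{3-n}\qquad\forall\rho\in(0,1),\ \forall n.
\]
Hence $\dist(F(\xi),\cC)=O(k^{-\infty})$, that is, it decays faster than any power of $k$. For $s>0$ we have
\[
-F(s\eta_p\mp s^{-1}\xi)+s^{-2}F(\xi)=\pm\big(B(\tilde b,\xi)+B(K\xi,\eta_p)\big)-s^2F(\eta_p).
\]
Moreover, $B(K\xi,\eta_p)=O(k^{-\infty})$ by Lemma~\ref{filter}~b). Taking for $s$ an arbitrary negative power of $k$, we obtain
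\begin{equation}\label{wave}
\dist(\pm B(\tilde b,\xi),\cC)=O(k^{-\infty}).
\end{equation}

\medskip\noindent$\bullet$ \textsc{The mean stress.}
In this step, $r_k$ denotes any amplitude whose norm in every Sobolev space is $O(k^{-1}e^{-c/\al})$, uniformly in $\al$. Put $a_\al=(\tilde b_\al\cdot\nu)a$. Then
\[
(\tilde b\cdot\nabla)\xi_k=kE_km_k,\qquad m_k=ia_\al d+r_k.
\]
We replace this field by a divergence-free one with the same support. Let $q$ be as in Lemma~\ref{quad}, let $T_k=k^{-2}(2ik\nu\cdot\nabla+\Delta)$, and put
\[
w_k=-k^{-1}E_k\sum_{j=0}^qT_k^jm_k,\qquad f_k=\Delta w_k-\nabla(\nabla\cdot w_k).
\]
We have $\Delta w_k=kE_k(m_k-T_k^{q+1}m_k)$. The field $f_k$ is divergence-free and supported in $\om_1$. Hence
\[
f_k=P\Delta w_k=B(\tilde b,\xi_k)+O(k^{-q})\quad\hbox{in }X.
\]
Since $d\cdot\nu=0$, we also have $f_k=kE_k(ia_\al d+r_k)$. In view of \eqref{wave}, the real and imaginary parts $f_{k,1}$, $f_{k,2}$ of $f_k$ satisfy the first two hypotheses of Lemma~\ref{quad}~b).

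Considering separately $|\varsigma|\le k/2$ and $|\varsigma|\ge k/2$, one finds that
\[
\Big|\frac{1+\al^2k^2}{1+\al^2|k\nu+\varsigma|^2}-1\Big|\le\frac{C(1+|\varsigma|)^3}{k}\qquad\forall\varsigma\in\R^N,\ \forall\al\in[0,L].
\]
The Fourier transform and Lemma~\ref{filter}~a) now give
\[
G_\al f_k=\frac{k}{1+\al^2k^2}E_k(ia_\al d+r_k),\qquad K_\al f_k=G_\al f_k+O(k^{-\infty}).
\]
The phase $E_k$ cancels in the product $f_k\otimes\overline{G_\al f_k}$. Moreover, $k^2(1+\al^2k^2)^{-1}e^{-2c/\al}$ converges to $\al^{-2}e^{-2c/\al}$ uniformly in $\al$. Consequently,
\[
F(f_{k,1})+F(f_{k,2})=P\,\nabla\cdot\operatorname{Re}\big(f_k\otimes\overline{Kf_k}\big)\to\al^{-2}p(\al^{-2})^2h\quad\hbox{in }X,
\]
where
\[
h(\al)=P\Big(d\,(d\cdot\nabla)\big((b_\al\cdot\nu)^2a^2\big)\Big),\qquad\|h(\al)\|\le Ce^{-2c/\al}.
\]
By Lemma~\ref{quad}, $-\al^{-2}p(\al^{-2})^2h\in\cC$.

\medskip\noindent$\bullet$ \textsc{Arbitrary profiles in $\al$.}
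The functions $\al^{-1}p(\al^{-2})e^{-c/\al}$ are dense among the continuous functions on $[0,L]$ that vanish at~$0$. Indeed, let a finite measure $\mu$ on $(0,L]$ annihilate them. The function
\[
t\mapsto\int\cos(t/\al)\,\al^{-1}e^{-c/\al}\,d\mu(\al)
\]
is holomorphic for $|\operatorname{Im}t|<c$, and its Taylor series at $0$ vanishes. By uniqueness for the cosine transform, $\mu=0$.

Approximating $\psi^{1/2}e^{-c/\al}$ by these functions, we see that $-\psi h\in\cC$ for every nonnegative $\psi\in C_c^0((0,L])$. Thus $-h(\beta)\in\cC_\beta$. Now $a_0=(b_\beta\cdot\nu)a=e^{d\cdot x/\beta}a$ is an arbitrary test function in~$\om_1$. So any $\ph\in\cC_\beta^*$ satisfies
\[
\langle(d\cdot\nabla)(\ph\cdot d),a_0^2\rangle\ge0
\]
for all such $a_0$ and all unit vectors $d$. When $d$ runs over an orthonormal basis, these numbers add up to zero, because $\nabla\cdot\ph=0$. Hence they all vanish. By polarization, the symmetric gradient of $\ph$ is zero in $\om_1$.
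\end{proof}

In dimension three we also need to produce a torque. We call a field \emph{flat} if it is constant ($N=3$) or rigid ($N=2$). Let $\cV_0$ be the space of fields in $\cV(\om_1)$ that are orthogonal to all rigid fields. It contains $\Delta\cV(\om_1)$. By Lemma~\ref{rigid}, the Hahn-Banach theorem and Lemma~\ref{local},
\begin{equation}\label{V0}
\chi\eta\in\cC\qquad\forall\eta\in\cV_0,\ \forall\chi\in C_c^0((0,L]).
\end{equation}

\begin{lemma}\label{flat}
For every $\al\in(0,L]$, the elements of $\cC_\al^*$ are flat in $\om_1$.
\end{lemma}

\begin{proof}
Let $N=3$ and let $\ph\in\cC_\al^*$ be equal to $c+Jx$ in $\om_1$, where $Jx=\varpi\times x$. By \eqref{V0} and Lemma~\ref{quad}, $-F_\al(\eta)\in\cC_\al$ for all $\eta\in\cV_0$. Therefore the quadratic form
\[
\eta\mapsto-(\ph,F_\al(\eta))=(\eta,JK_\al\eta)
\]
is nonnegative on $\cV_0$. For $\zeta\in\cV_0$, it vanishes at $\eta'=(1-\al^2\Delta)\zeta$, because $K_\al\eta'=\zeta$. So $\eta'$ lies in the kernel of the associated symmetric form. In other words,
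\[
\Psi=J\zeta-K_\al P(J\eta')\quad\hbox{is orthogonal to }\cV_0.
\]
In particular, $\Delta\curl\Psi=0$ in $\om_1$. On the other hand, $(1-\al^2\Delta)\curl\Psi=0$ in $\Om$. Hence $\curl\Psi$ vanishes in $\om_1$ and, being analytic, in all of $\Om$.

Extend $\Psi\in H^1_0(\Om)^3$ by zero. Then $\Psi=\nabla\theta$ in $\R^3$, with $\Delta\theta=\nabla\cdot(J\zeta)$. The field $\Psi$ is harmonic outside $\overline\om_1$ and zero outside $\Om$, so it vanishes outside $\overline\om_1$. We may thus take $\theta$ compactly supported. It follows that $(J\zeta,\nabla h)=0$ for every harmonic polynomial~$h$.

Since $\zeta\in\cV_0$ is arbitrary, $J\nabla h$ is the sum of a rigid field and a gradient in $\om_1$. Hence $\nabla\times(\varpi\times\nabla h)=-\nabla(\varpi\cdot\nabla h)$ is constant. The choice $h=x_1x_2x_3$ gives $\varpi=0$.
\end{proof}

\subsection{From the control region to the whole domain}

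If $\varrho$ is flat and $z\in V$, then $(z\cdot\nabla)\varrho$ is a gradient. Indeed, it is zero for $N=3$ and a multiple of $(-z_2,z_1)$ for $N=2$. Therefore
\begin{equation}\label{moment}
((z\cdot\nabla)\eta,\varrho)=0\qquad\forall z,\eta\in V,\ \forall\varrho\hbox{ flat}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{main}]
Let $\cE_\al=\cC_\al\cap(-\cC_\al)$, a closed subspace of $H$. By Lemma~\ref{local}, it suffices to show that $\cE_\al=H$ for all $\al\in(0,L]$.

\medskip\noindent$\bullet$ \textsc{Invariance.}
By Lemma~\ref{flat}, $\cE_\al$ contains $Pf$ for every $f\in L^2(\om_1)^N$ orthogonal to the flat fields. Thus the elements of $\cE_\al^\perp$ are flat in $\om_1$. By \eqref{moment}, we also have
\begin{equation}\label{range}
B(K_\al w,\eta_0)\in\cE_\al\qquad\forall w\in H,\ \forall\eta_0\in\cV_0.
\end{equation}
By \eqref{V0}, \eqref{range} and Lemma~\ref{local}, we can apply Lemma~\ref{drift} to $\eta=\chi\eta_0$, for all $\eta_0\in\cV_0$ and all~$\chi$. Hence, with $b=K_\al\eta_0$, the space $\cE_\al$ is invariant under the group generated by $B(b,\cdot)+B(K_\al\,\cdot\,,\eta_0)$. The second operator is bounded and has its range in $\cE_\al$. By Duhamel's formula, $\cE_\al$ is invariant under the unitary group $e^{-tB(b,\cdot)}$. So is $\cE_\al^\perp$.

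\medskip\noindent$\bullet$ \textsc{There are enough drifts.}
For every $x_0\in\Om$,
\begin{equation}\label{span}
\{\,K_\al\eta_0(x_0):\ \eta_0\in\cV_0\,\}=\R^N.
\end{equation}
Indeed, let $c$ be orthogonal to this space, and let $\Theta\in H$ represent the bounded functional $f\mapsto c\cdot K_\al f(x_0)$. Testing with $f=(1-\al^2\Delta)\zeta$, $\zeta\in\cV(\Om)$, gives
\[
(1-\al^2\Delta)\curl\Theta=\curl(c\,\delta_{x_0})\quad\hbox{in }\Om.
\]
As $\Theta$ is orthogonal to $\cV_0$, we also have $\Delta\curl\Theta=0$ in $\om_1$. So $\curl\Theta$ vanishes in $\om_1\setminus\{x_0\}$ and, by analyticity, in $\Om\setminus\{x_0\}$. For $N\ge2$, an element of $H^{-1}$ supported at a point is zero. Hence $c=0$.

\medskip\noindent$\bullet$ \textsc{Propagation.}
Suppose that all elements of $\cE_\al^\perp$ are flat in a ball $O\Subset\Om$ of center~$a$, and let $x_0\in\partial O$. By \eqref{span}, there is $b=K_\al\eta_0$ with $b(x_0)\cdot(x_0-a)>0$. For $\ph_0\in\cE_\al^\perp$, put $\ph(t)=e^{-tB(b,\cdot)}\ph_0$. By \eqref{bracket},
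\[
\ph_t+(b\cdot\nabla)\ph+\nabla q=0,\qquad q\in C^0(\R;H^1(\Om)).
\]
In $O$, the field $\ph(t)$ equals a flat field $\varrho(t)$, which is therefore $C^1$ in time. The curl of $\varrho_t+(b\cdot\nabla)\varrho$ is constant in space, and it vanishes in $O$. So this field is a gradient $\nabla q_1$ near $\overline O$, and we can normalize $q_1$ so that $q+q_1=0$ in $O$.

Proposition~\ref{UC} applies to $\ph-\varrho$ and $q+q_1$. It gives $\ph_0=\varrho(0)$ in a neighborhood of $x_0$ that does not depend on~$\ph_0$. Since $\partial O$ is compact, all elements of $\cE_\al^\perp$ are flat in a larger concentric ball. They are thus flat in the largest ball of center $a$ contained in $\Om$. By connectedness, they are flat in~$\Om$.

\medskip\noindent$\bullet$ \textsc{The last direction.}
No nonzero constant belongs to $H$. So the proof is complete, unless $N=2$ and $H$ contains a rotation field $\varrho$, as happens in a disk or an annulus. In that case the flat fields of $H$ are the multiples of $\varrho$, and we take $\|\varrho\|=1$. Each $\cE_\al$ contains all elements of $H$ orthogonal to~$\varrho$. The missing direction will come from friction at the wall.

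There is a smooth $\eta_0\in V$ with $(\eta_0,\varrho)=0$ and $(A\eta_0,\varrho)=-1$. Otherwise $\varrho$ would be an eigenfunction of $A$, whereas it does not vanish on $\Gamma$. Let $\eta=\chi\eta_0$. By \eqref{moment}, $F(\eta)$ and the range of $\cL$ are orthogonal to $\varrho$. By Lemma~\ref{local}, we can therefore apply Lemma~\ref{drift}, and
\[
\Phi_\eta(w)=w+\chi\varrho+h,\qquad\hbox{with }h\in X,\quad h(0)=0,\quad(h,\varrho)=0.
\]
In particular $-h\in\cC$. Apply \eqref{driftest}, assuming as before that $w=u$ on $\supp\chi$, and then translate by $-h$. This gives \eqref{defC} for the increment $\chi\varrho$. As $\chi$ is arbitrary, $\varrho\in\cE_\al$ for all~$\al$.
\end{proof}

\section{The exact case: Theorems \ref{T2} and \ref{T3}}\label{S4}

\subsection{Finitely many parameters}

In this subsection, the constants may depend on $\al_1,\dots,\al_m$. We first invert the quadratic terms approximately, at polynomial cost.

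\begin{lemma}\label{algebra}
There are integers $n_0$ and $n_1\ge2n_0$ with the following property. Let $\kappa\in(0,1)$ and let $g_1,\dots,g_m\in\cV(\om_1)$ satisfy $\|g_j\|_{H^{n_1}}\le1$. Then there exist $f,\eta_1,\dots,\eta_n\in\cV(\om_0)$ such that
\[
\Big\|f-\sum_{i=1}^nF_{\al_j}(\eta_i)-\Delta^{n_0}g_j\Big\|\le\kappa\quad(1\le j\le m),\qquad
n+\|f\|+\sum_i\|\eta_i\|_{H^3}\le C\kappa^{-C}.
\]
\end{lemma}

\begin{proof}
If one parameter vanishes, say $\al_1$, we take $f=\Delta^{n_0}g_1$ and subtract $g_1$ from all the $g_j$. Otherwise we take $f=0$. By additivity, we may then assume that only one field $g=g_j$ is nonzero, and that $\al_j>0$. Put
\[
\Pi(\lambda)=\prod_{i=1}^m(1-\al_i^2\lambda),\qquad\Pi_i(\lambda)=\frac{\Pi(\lambda)}{1-\al_i^2\lambda}.
\]
On the fields $\Pi(\Delta)\zeta$, all $m$ filters act as local operators:
\begin{equation}\label{localfilter}
K_{\al_i}\Pi(\Delta)\zeta=G_{\al_i}\Pi(\Delta)\zeta=\Pi_i(\Delta)\zeta\qquad\forall\zeta\in\cV(\om_0).
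\end{equation}

\medskip\noindent$\bullet$ \textsc{Forces felt by the $j$-th system only.}
Let $\nu,d\in\R^N$ satisfy $|\nu|=1/\al_j$ and $d\cdot\nu=0$, and put $b=d\,e^{\nu\cdot x}$. Take $\zeta\in\cV(\om_0)$ equal to $b/\Pi_j(\al_j^{-2})$ in $\om_1$, and set $\eta=\Pi(\Delta)\zeta$. In $\om_1$ we have $\eta=0$ and $K_{\al_i}\eta=\delta_{ij}b$.

Let $\eta'=\Pi(\Delta)\zeta'$, with $\zeta'\in\cV(\om_1)$. By \eqref{localfilter}, $B(K_{\al_i}\eta',\eta)=0$. Therefore
\[
-F_{\al_i}(s\eta-s^{-1}\eta')=\delta_{ij}B(b,\eta')-s^2F_{\al_i}(\eta)-F_{\al_i}(s^{-1}\eta').
\]
We cancel the last term with Lemma~\ref{reverse}, taking $\rho=s^4$. This is possible because $F_{\al_i}=F^\circ_{\al_i}$ on all the fields $(\eta')^R$. Thus, for $\eta'$ bounded in $H^3$, the forces $\delta_{ij}B(b,\eta')$ are obtained with error $O(s^2)$, by means of $O(s^{-C})$ fields of size $O(s^{-C})$.

\medskip\noindent$\bullet$ \textsc{These forces suffice.}
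Take $\zeta'=J\nabla(e^{-\nu\cdot x}\theta)$, with $J$ skew-symmetric and $\theta\in C_c^\infty(\om_1)$. Then $(b\cdot\nabla)\eta'=\mathcal T(\nabla)\theta$, where $\mathcal T$ is the vector-valued polynomial
\[
\mathcal T(\xi)=(d\cdot\xi)\,\Pi\big((\xi-\nu)\cdot(\xi-\nu)\big)\,J(\xi-\nu).
\]
We claim that, for each $\xi\in\mathbb C^N\setminus\{0\}$, the vectors $\mathcal T(\xi)$ span $\mathbb C^N$ as $\nu$, $d$ and $J$ vary.

The function $\nu\mapsto\xi\cdot\nu$ is not constant on the sphere $|\nu|=1/\al_j$. So there is a dense open subset of the sphere on which the factor $\Pi$ is nonzero and $\nu\notin\mathbb C\xi$. For such $\nu$, some $d$ orthogonal to $\nu$ has $d\cdot\xi\ne0$. Varying $J$, we span the hyperplane $\{w:w\cdot(\xi-\nu)=0\}$. The real vectors $\nu$ that give one and the same hyperplane lie on a line. Hence two different hyperplanes occur, and the claim follows.

Consequently, the determinants formed with $N$ of the columns $\mathcal T(\xi)$ have no common complex zero other than $\xi=0$. By Hilbert's Nullstellensatz, some power $(\xi\cdot\xi)^{n_0}$ belongs to the ideal they generate. We take the same $n_0$ for all $j$. Cramer's rule now gives finitely many columns $\mathcal T_l$ and polynomial rows $\mathcal D_l$, which may be taken real, such that
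\[
(\xi\cdot\xi)^{n_0}I=\sum_l\mathcal T_l(\xi)\mathcal D_l(\xi).
\]
With $\theta_l=\mathcal D_l(\nabla)g$, we obtain $\Delta^{n_0}g=\sum_lB(b_l,\eta_l')$. For $n_1$ large enough, $\|\eta_l'\|_{H^3}\le C\|g\|_{H^{n_1}}$. We conclude by the first step, taking for $s^2$ a small multiple of~$\kappa$.
\end{proof}

\begin{propo}\label{localexact}
For each $T>0$ there is $\eps_0>0$ such that, if $\|y_j^0\|_V\le\eps_0$ for all $j$, then one control $v\in L^\infty(0,T;L^2(\om)^N)$ gives strong solutions with $y_{\al_j}(T)=0$ for all $j$.
\end{propo}

\begin{proof}
Let $\Lambda$ be large, and put $\tau=\Lambda^{-1/8}$ and $M=e^{\Lambda\tau}$. We claim that there is a constant $C_2$ with the following property. If $\|y_j^0\|_V\le\eps\le M^{-C_2}$ for all $j$, then some control on $(0,2\tau)$ gives
\begin{equation}\label{onestep}
\|y_{\al_j}(2\tau)\|_V\le\eps M^{-1/2},\qquad\|v\|_{L^\infty(L^2)}+\|y_{\al_j}\|_Z\le\eps^{1/4}\qquad(1\le j\le m).
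\end{equation}
Here $Z=C^0([0,2\tau];V)\cap L^2(0,2\tau;D(A))$.

By Proposition~\ref{spectral}, there are $g_j\in\cV(\om_1)$ with
\[
P_\Lambda(y_j^0+\Delta^{n_0}g_j)=0,\qquad\|g_j\|_{H^{n_1}}\le\sigma:=\eps e^{C\Lambda^{3/4}}.
\]
Apply Lemma~\ref{algebra} to the $g_j/\sigma$ with $\kappa=1/M$. Multiply $f$ by $\sigma$ and the $\eta_i$ by $\sigma^{1/2}$. We get $n\le M^{C_1}$ and
\[
\Big\|f-\sum_iF_{\al_j}(\eta_i)-\Delta^{n_0}g_j\Big\|\le\frac\sigma M,\qquad\|f\|+\sum_i\|\eta_i\|_{H^3}^2\le\eps M^{C_1}.
\]

Let $\delta=\tau M^{-C_1-1}$. Choose nonnegative $\theta_0,\dots,\theta_n\in C_c^\infty(0,\delta)$, with disjoint supports and $C^1$ norms at most $M^C$, such that $\int\theta_0=1$ and $\int\theta_i^2=1$ for $i\ge1$. We set
\[
\eta=\sum_{i\ge1}\theta_i(t)\eta_i,\qquad v=\eta_t-\Delta\eta+\theta_0f.
\]
The Stokes solution with data $y_j^0$ and $v$ is $\eta+\ell_j$, where
\[
\ell_j(t)=e^{-tA}y_j^0+\int_0^te^{-(t-s)A}\theta_0(s)f\,ds,\qquad\|\ell_j\|_Z\le\eps M^C,\qquad\|\eta\|_Z\le\eps^{1/2}M^C.
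\]
We have $\|B(K_\al y,y')\|_{L^2(H)}\le C\|y\|_Z\|y'\|_Z$, uniformly in $\al\ge0$ and $\tau$. For $C_2$ large, the contraction principle therefore gives a strong solution with $\|y_{\al_j}-\eta\|_Z\le\eps M^C$. Inserting this in Duhamel's formula, we find, in $V$,
\[
y_{\al_j}(2\tau)=e^{-2\tau A}y_j^0+\int_0^\delta e^{-(2\tau-t)A}\Big(\theta_0f-\sum_i\theta_i^2F_{\al_j}(\eta_i)\Big)dt+O(\eps^{3/2}M^C).
\]

For $t\le\delta$, the norm of $e^{-(2\tau-t)A}-e^{-2\tau A}$ from $H$ to $V$ is at most $C\delta\tau^{-3/2}$. The norms of $e^{-2\tau A}$ and $e^{-2\tau A}(I-P_\Lambda)$ are at most $C\tau^{-1/2}$ and $C\tau^{-1/2}/M$. Hence
\[
\|y_{\al_j}(2\tau)\|_V\le C\tau^{-1/2}\sigma M^{-1}+\eps^{3/2}M^C.
\]
Since $\log M=\Lambda^{7/8}$, this proves \eqref{onestep} for $\Lambda$ and $C_2$ large.

We iterate the claim with $\Lambda_k=k^{16}$, $k\ge k_0$. Then $\tau_k=k^{-2}$ and $M_k=\exp(k^{14})$. Choose $k_0$ so large that
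\[
\sum_{k\ge k_0}2\tau_k<T,\qquad(C_2+1/2)k^{14}\ge C_2(k+1)^{14}\quad\forall k\ge k_0.
\]
Put $\eps_0=M_{k_0}^{-C_2}$. By induction, the states at the start of step $k$ have norm at most $M_k^{-C_2}$ in~$V$. So the concatenated control is bounded, and the $Z$ norms of the successive pieces are summable. All the solutions vanish at the time $\sum_k2\tau_k$, after which we take $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $L>\max_j\al_j$ and $y^0\in C^0([0,L];H)$ with $y^0(\al_j)=y_j^0$. If no $\al_j$ vanishes, take $y^0(0)=0$; in that case Theorem~\ref{NS} is not needed. Apply Theorem~\ref{T1} on $(0,T/3)$ with target $0$, and use no control on $(T/3,2T/3)$. If some $\al_j$ vanishes, take for it a Leray-Hopf solution obtained as a limit of the $y_\al$. The energy estimate gives
\[
\sum_j\int_{T/3}^{2T/3}\|\nabla y_{\al_j}\|^2\,dt\le\frac{m\eps^2}{2}.
\]
For small $\eps$, there is thus a time $t_*\in(T/3,2T/3)$ at which all the states satisfy the hypothesis of Proposition~\ref{localexact} for the horizon $T/3$. From $t_*$ on, we use the control and the strong solutions given by that proposition. The energy inequalities add up across~$t_*$.
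\end{proof}

\subsection{Infinitely many parameters}

We will use two classical facts. The first is backward uniqueness \cite{BT}. Assume that
\[
\|w_t+Aw\|\le n(t)\|w\|_V,\qquad n\in L^2(0,T),
\]
and that $w\in C^0([0,T];H)\cap L^2(0,T;V)$ is strong away from $t=0$. If $w(T)=0$, then $w\equiv0$.

The second is that, for fixed $y^0$ and $v$, the state $y_\al(T)$ is a real-analytic function of $\mu=\al^{-2}$ in a neighborhood of $[0,+\infty)$. Indeed, $K_\al=\mu(\mu+A)^{-1}$ is analytic there, as a bounded operator from $H$ to $D(A)$. The linearized equations are uniquely solvable in $L^2(0,T;V)\cap H^1(0,T;V')$, so the analytic implicit function theorem applies.

\medskip
\begin{proof}[Proof of Theorem \ref{T3}]
If $\inf\cA>0$, analyticity shows that a null control common to all $\al\in\cA$ is common to all $\al>0$. So we may assume that $\cA$ contains a sequence $\al_n\to0$. A common null control then also works for $\al=0$, by Lemma~\ref{stab}~b).

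Let $Z_M$ be the set of states that have a common null control with $\|v\|\le M$. It is closed, by weak compactness of the controls and the Aubin-Lions lemma. We must show that its interior is empty. Suppose, on the contrary, that $\bar y^0\in V$ is an interior point.

\medskip\noindent$\bullet$ \textsc{An oscillating perturbation.}
Let $a\in C_c^\infty(\om_1)$ be small and nonzero. For $k=1/\al_n$, put
\[
\xi_k=k^{-1}(-\partial_2,\partial_1)(a\sin kx_1)=(0,a\cos kx_1)+O(1/k),\qquad W=e^{-k^2t}\xi_k.
\]
For large $k$ we have $\bar y^0+\xi_k\in Z_M$. Let $v_k$ be a corresponding control. We may assume that $v_k\rightharpoonup\bar v$. Let $\bar y$ be the Navier-Stokes solution with data $\bar y^0$ and $\bar v$.

Let $\al=\al(k)\in\cA$ be such that $\al k\to c$. Both $c=1$ and $c=0$ are possible. Write
\[
y_\al=W+u_\al,\qquad y=W+u
\]
for the Leray-$\al$ and Navier-Stokes solutions with data $\bar y^0+\xi_k$ and $v_k$. A direct computation and Lemma~\ref{filter} give
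\[
\|W_t-\Delta W\|+\|\nabla W\|_\infty\le Cke^{-k^2t},\qquad\|W\|_\infty+\|K_\al W\|_\infty\le Ce^{-k^2t}.
\]
The field $u_\al$ solves the Leray-$\al$ system with initial state $\bar y^0$ and force
\[
v_k-(W_t-\Delta W)-B(K_\al y_\al,W)-B(K_\al W,u_\al).
\]
By the energy estimate, the last three terms are bounded in $L^2(0,T;H)$ and tend to zero in $L^1(0,T;H)$. The same holds for $u$. Therefore $u_\al$ and $u$ converge to $\bar y$ weakly in $L^2(0,T;D(A))\cap H^1(0,T;H)$. The convergence is strong in $C^0([0,T];L^6)\cap L^2(0,T;L^\infty)$. By Agmon's inequality, $y$ and $K_\al y_\al$ are bounded in $L^4(0,T;L^\infty)$.

\medskip\noindent$\bullet$ \textsc{A necessary condition.}
The difference $w=y_\al-y$ satisfies
\[
w_t+Aw+B(K_\al y_\al,w)+B(K_\al w,y)=\al^2B(AK_\al y,y),\qquad w(0)=w(T)=0.
\]
Fix $\ph_T\in D(A)$ and let $\ph$ solve the adjoint problem
\[
-\ph_t+A\ph=B(K_\al y_\al,\ph)+K_\al P\big((\nabla\ph)^Ty\big),\qquad\ph(T)=\ph_T,
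\]
where $(\nabla\ph)^Ty=\sum_jy_j\nabla\ph_j$. By duality,
\begin{equation}\label{necessary}
\int_0^T\big(AK_\al y,(\nabla\ph)^Ty\big)\,dt=0.
\end{equation}

Gronwall's lemma bounds $\ph$ in $L^\infty(0,T;V)\cap H^1(0,T;H)$. The right-hand side of its equation is then bounded in $L^4(0,T;H)$. Duhamel's formula gives a bound in $L^\infty(0,T;D(A^s))$ for all $s<3/4$. Consequently,
\[
\nabla\ph\to\nabla\bar\ph\quad\hbox{in }C^0([0,T];L^3),
\]
where $\bar\ph$ solves the adjoint of the Navier-Stokes system linearized at $\bar y$, with $\bar\ph(T)=\ph_T$.

\medskip\noindent$\bullet$ \textsc{The limit.}
In $L^2(Q)$, we have $AK_\al u\rightharpoonup A\bar y$ and $(\nabla\ph)^Ty\to(\nabla\bar\ph)^T\bar y$. Since $A\xi_k=k^2\xi_k+O(k)$ in $H$, we also have
\[
AK_\al W=k^2e^{-k^2t}\Big(\frac{\xi_k}{1+\al^2k^2}+O(1/k)\Big)\quad\hbox{in }H.
\]
The time integral of the product of this field with $(\nabla\ph)^Tu$ tends to zero. Indeed, $\xi_k\rightharpoonup0$ and $(\nabla\ph)^Tu$ converges in $C^0([0,T];L^2)$. Its product with $(\nabla\ph)^TW$ concentrates at $t=0$. Thus \eqref{necessary} gives in the limit
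\[
\int_0^T\big(A\bar y,(\nabla\bar\ph)^T\bar y\big)\,dt+\frac1{4(1+c^2)}\int_\Om a^2\,\partial_2\bar\ph_2(0)\,dx=0.
\]
This holds for $c=0$ and for $c=1$, with the same $\bar y$ and $\bar\ph$. So the last integral vanishes for every $\ph_T$.

By backward uniqueness for the linearized system, the states $\bar\ph(0)$ are dense in $H$. Hence $(0,\partial_2(a^2))$ is a gradient, and $\partial_1\partial_2(a^2)=0$. This is impossible for a nonzero function with compact support.
\end{proof}

\section{Additional comments and questions}\label{S5}

\subsection{The error in Theorem \ref{T1} cannot be removed}

This is true in both dimensions. Take $y^1\equiv0$ and a continuous family with $y^0(\al)=0$ for $\al\le L/2$ and $y^0(L)\ne0$. A common null control would drive $0$ to $0$ for all $\al\le L/2$. By analyticity, it would also do so for $\al=L$. The system with $\al=L$ would then have two different solutions with the same force and the same final state, which contradicts backward uniqueness.

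\subsection{Exact controls for a whole interval of parameters}

Exactness is recovered if the control is allowed to depend on $\al$ at the very end. Let $y^0\in H$, with $y^0\in V$ if $N=3$, and let $0<T'<T$. Use Theorem~\ref{T1} on $(0,T')$ and the local result \cite[Theorem~1]{AFS} on $(T',T)$. This gives null controls $v_\al$, $0<\al\le L$, that coincide on $(0,T')$ and are uniformly bounded in $L^\infty(0,T;L^2(\om)^N)$. No smallness of $y^0$ is required.

\subsection{Open problems}

The proof of Theorem~\ref{T3} uses strong Navier-Stokes solutions, and we do not know whether the result holds for $N=3$. It also uses rough initial states. It leaves open whether every smooth initial state has a null control common to all~$\al$.

Our proof of Theorem~\ref{T1} gives no bound on the control in terms of $\eps$. Finally, we have only considered distributed controls. In the boundary problem of \cite{AFS}, the fields $y$ and $z$ share the same trace. This condition is not preserved by restriction from a larger domain, so simultaneous boundary controllability does not follow from the present results.

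\end{document}
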